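# The limits of enumeration and of perspective relaxations for sums of pointwise minima of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of $N$ terms, each the minimum of $\bar n\ge2$ convex functions on $\mathbb R^d$, can be minimized globally by scanning its $\bar n^N$ convex pieces or by solving a mixed-integer reformulation. We determine how much these approaches can be improved when all the convex functions involved are $1$-Lipschitz on a known compact convex subset of the unit ball containing the origin. Let $b=\min\{\lfloor\log_2\bar n\rfloor,d\}$, and let $\asymp$ denote equality up to absolute constant factors.

**Enumeration.** For all $N,\bar n,d$ and $\varepsilon\le1/1200$, the worst-case number $T$ of convex subproblems needed to find a global $\varepsilon$-minimizer satisfies
$$\ln(1+T)\asymp\min\Big\{N\ln\bar n,\ d\ln\Big(1+\frac{b}{d\varepsilon^2}\Big)\Big\}.$$
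The upper bound is deterministic, and the lower bound holds for randomized methods. Work between subproblems is not counted.

**Relaxation.** The perspective relaxation can be strengthened by merging terms into groups of $m$ before taking convex envelopes. If $m$ divides $N$, some grouping leaves a gap of order at most $\min\{1,(b/m)^{1/3},(bd)^{1/4}m^{-1/2}\}$. If $d\ge C\ln(2m)$ for an absolute constant $C$, there are instances on which every grouping leaves a gap of this order.

## 1. Introduction

This paper studies the global complexity of the problem
$$F^*=\min_{x\in\mathcal X}\Big\{F(x):=\bar h(x)+\frac1N\sum_{s=1}^N\underbrace{\min_{l\in[\bar n]}h^{(s)}_l(x)}_{h^{(s)}(x)}\Big\},\tag{SMC}$$
where the set $\mathcal X\subseteq\mathbb R^d$, the *main function* $\bar h$ and the *components* $h^{(s)}_l$ are convex. We follow the terminology of Van Dessel and Glineur [16], who apply this model to piecewise-linear regression and facility location. A term with fewer than $\bar n$ components fits the model by repeating one of them.

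**Goals.** Choosing one component in every term gives a convex problem, so $n=\bar n^N$ convex subproblems solve (SMC). It is argued in [16] that this enumeration is optimal in the worst case. That paper also gives two mixed-integer models, one with big-M constraints and one with perspective functions. Our first goal is to find, for each accuracy, how many convex subproblems are needed. Our second is to measure how far the relaxation of the perspective model can be tightened by merging terms.

**Difficulty.** The argument in [16] rests on *fully-active* instances in dimension $d\ge N$, in which each of the $n$ pieces is the only active one somewhere. A count of pieces is not yet a lower bound. One subproblem may reveal information about many pieces, and many pieces may be interchangeable at a given accuracy.

**Geometry & Structure.** Both of our upper bounds come from one property. Define the *excess* of $y$ over $x$ as
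$$\operatorname{ex}(y,x):=\frac1N\sum_{s=1}^N\big(h^{(s)}(y)-h^{(s)}(x)\big)_+ .$$
For Lipschitz components on a bounded set, we construct a short list of points such that, for every feasible $x$, some point of the list has small excess over $x$. At fixed accuracy, the length of the list is bounded independently of $N$ and $d$.

**Motivation.** The applications in [16] have large $N$, which leads to the following question.

> *Given a tolerance, (i) how much of the enumeration can be avoided, and (ii) how many terms must be convexified together for the perspective relaxation to meet it?*

Suppose that the data are normalized as in Assumption 1 below, that $\varepsilon$ is small, and that $d$ is large. The answer to (i) is that $\bar n^{\Theta(\min\{N,\varepsilon^{-2}\})}$ subproblems are needed. Enumeration is therefore optimal up to a power only as long as $N=O(\varepsilon^{-2})$. The answer to (ii), in the worst case over $N$, is $\Theta(\varepsilon^{-3}\ln\bar n)$ terms per group.

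### 1.1. Related work

Barratt, Angeris and Boyd [3] prove NP-hardness for sums of clipped convex functions and give the perspective model that [16] extends. Liu and Jiang [12] solve certain clipped problems in dimension at most two with polynomially many subproblems. We know of no earlier matching bounds for (SMC) in terms of size, dimension and accuracy.

Guessing the labels of a few data points is an established way to remove the dimension from a running time; see [10] for clustering and [6] for halfspaces. Combined with stochastic subgradient descent, it readily gives a randomized $\bar n^{O(\varepsilon^{-2})}$ upper bound for (SMC), and we do not claim that idea. Our method is deterministic and also has the right dependence on $d$. Its progress argument is that of the kernel perceptron [1]. Its use of Gaussian weights was suggested by the measure decompositions of [7, 8]. Our oracle lower bound combines the hidden bump technique [13] with iterated tent maps, familiar from [15].

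Merging disjunctions before convexifying them is due to Balas [2], and grouping scenarios is the analogous device in stochastic programming [14]. Uniform convergence bounds the resulting gap by $\sqrt{d/m}$ up to logarithms. Feldman [9] shows that uniform convergence can be this slow even for convex terms, so a better bound needs another argument. Our hard instances for the relaxation borrow his random maxima over a code. Our upper bound uses offset maximal inequalities [11]. It also uses the fact, exploited for convex losses in [4], that a bounded nonnegative variable with small mean has small variance.

### 1.2. Contributions

All results hold under Assumption 1.

- First, we give a cutting method that builds the list described above (Theorem 2.2).
- Second, we determine the logarithm of the oracle complexity of (SMC) up to an absolute factor, for all $N,\bar n,d$ and $\varepsilon\le1/1200$ (Theorem 3.3). When $\bar n$ is a power of two and $\varepsilon\le n^{-4}/100$, at least $\frac23n-1$ calls are needed already in dimension one (Corollary 3.4).
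- Finally, we determine the order of the worst-case gap of the best grouped perspective relaxation when $d\ge C\ln(2m)$. The upper bound holds in every dimension (Theorem 4.1).

### 1.3. Preliminaries

The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

**Assumption 1.** The set $\mathcal X$ is known, compact and convex, contains $0$, and lies in the unit ball. The main function and all components are convex and $1$-Lipschitz on $\mathcal X$, and $\bar n\ge2$.

For radius $R$ and Lipschitz constant $G$, all accuracies and gaps below are multiplied by $GR$. By *the subgradient* of a function at a point we mean its least-norm subgradient relative to $\mathcal X$. It has norm at most $1$ and depends only on the function near that point.

**Definition 1.1 (Oracle).** A *call* specifies weights $q^{(s)}_l\ge0$ and a closed proper convex function $\varphi$ whose domain meets $\mathcal X$. The oracle returns a minimizer over $\mathcal X$ of
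$$\bar h+\sum_{s,l}q^{(s)}_lh^{(s)}_l+\varphi,$$
together with the values and subgradients of $\bar h$ and of all components at that point.

This includes both minimization oracles of [16]. If $\varphi$ is the indicator of a point, we refer to the call as an *evaluation*.

**Definition 1.2 (Complexity).** $T(N,\bar n,d,\varepsilon)$ is the least $T$ for which some randomized method, making at most $T$ calls, returns $\hat x\in\mathcal X$ with $F(\hat x)\le F^*+\varepsilon$ with probability at least $2/3$ on every instance.

Throughout,
$$\beta:=\lfloor\log_2\bar n\rfloor,\qquad b:=\min\{\beta,d\},\qquad H(\delta):=d\ln\Big(1+\frac b{d\delta^2}\Big).$$
The function $H$ is decreasing. For $\delta\in(0,1]$ and $\kappa\ge1$, concavity of the logarithm and $\ln(1+z)\le\min\{z,\sqrt z\}$ give
$$\ln2\le H(\delta)\le\min\Big\{\frac b{\delta^2},\frac{\sqrt{bd}}\delta\Big\},\qquad d\ln\Big(1+\frac{\kappa b}{d\delta^2}\Big)\le\kappa H(\delta).\tag{1}$$

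**Remark 1.** Replacing the components by $\frac12(\bar h+h_l^{(s)})$ and the main function by $0$ preserves Assumption 1 and halves $F$. For upper bounds we may therefore take $\bar h=0$, at the cost of a factor $2$.

We also need two standard packing bounds, proved in Appendix A.

**Lemma 1.3 (Codes).** Let $D\ge1$ and $q\ge2$ be integers.

1. There is a subset of $[q]^D$ of size at least $q^{D/8}$ with pairwise Hamming distances at least $D/4$.
2. There is $W\subseteq\{\pm D^{-1/2}\}^D$ with $|W|\ge\frac12e^{D/8}$ and $|\langle v,v'\rangle|\le\frac12$ for distinct $v,v'\in W$.

## 2. A kernel cutting method

In this section $\bar h=0$ and $\delta\in(0,1]$.

### 2.1. Rationale

An evaluation at $y$ returns subgradients $g_l^{(s)}(y)$ for $l\in[\bar n]$. Set $g^{(s)}_0(y):=0$ and
$$\Gamma_y(x):=\frac1N\sum_{s=1}^N\max_{0\le l\le\bar n}\langle g^{(s)}_l(y),y-x\rangle .$$
If component $l$ of term $s$ is active at $x$, then
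$$h^{(s)}(y)-h^{(s)}(x)\le h_l^{(s)}(y)-h_l^{(s)}(x)\le\langle g_l^{(s)}(y),y-x\rangle.$$
Consequently,
$$F(y)-F(x)\le\operatorname{ex}(y,x)\le\Gamma_y(x)\le\|x-y\|.\tag{2}$$
After an evaluation at $y$, we may thus discard every $x$ with $\Gamma_y(x)<\delta$. The remaining set is in general nonconvex, so the usual centre-of-gravity argument does not apply. We will show that, for a suitable $y$, the remaining set lies in a useful halfspace of a feature space.

Define
$$a:=\frac{2\ln(2\bar n+2)}{\delta^2},\qquad k(x,y):=e^{-a\|x-y\|^2/2},\qquad\phi:=\Big(1+\frac ad\Big)^{-d}.$$
The Gaussian kernel is positive definite. Hence there is a continuous map $\psi$ from $\mathbb R^d$ to the unit sphere of a Hilbert space with $\langle\psi(x),\psi(y)\rangle=k(x,y)$.

**Lemma 2.1 (Mode).** Let $u$ lie in the closed convex hull of $\psi(\mathcal X)$, and let $\Phi(y)=\langle u,\psi(y)\rangle$. Every maximizer of $\Phi$ over $\mathcal X$ also maximizes it over $\mathbb R^d$, and the maximum is at least $\phi$.

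*Proof.* Let $\Pi$ be the projection onto $\mathcal X$ and let $Y\sim\mathcal N(0,I/d)$. For $x\in\mathcal X$ we have $k(x,\Pi y)\ge k(x,y)$ for all $y$. Moreover,
$$\mathbb E\,k(x,Y)=\Big(1+\frac ad\Big)^{-d/2}\exp\Big(-\frac{a\|x\|^2}{2(1+a/d)}\Big)\ge\phi,$$
because $\|x\|\le1$ and $z/(1+z)\le\ln(1+z)$. Both inequalities pass to convex combinations and their limits. Thus $\Phi(\Pi y)\ge\Phi(y)$ for all $y$, and $\mathbb E\,\Phi(Y)\ge\phi$. ∎

### 2.2. Convergence

> **Algorithm 1.** Set $K_1=\mathcal X$. For $t=1,2,\dots$, as long as $K_t\ne\emptyset$:
>
> 1. If $\beta>d$, take any $y_t\in K_t$. Otherwise let $u_t$ be the least-norm point of the closed convex hull of $\psi(K_t)$, and let $y_t$ maximize $\langle u_t,\psi(\cdot)\rangle$ over $\mathcal X$.
> 2. Evaluate at $y_t$ and set $K_{t+1}=\{x\in K_t:\Gamma_{y_t}(x)\ge\delta\}$.
>
> Return the list $\mathcal Y$ of all points $y_t$.

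**Theorem 2.2 (Short lists).** Under Assumption 1 with $\bar h=0$, Algorithm 1 stops after at most $e^{14H(\delta)}$ evaluations. For every $x\in\mathcal X$, some $y\in\mathcal Y$ satisfies $\operatorname{ex}(y,x)<\delta$.

*Proof.* The second claim follows from (2) once $K_t$ is empty.

If $\beta>d$, then (2) shows that the points $y_t$ are $\delta$-separated. By comparing volumes, there are at most $(1+2/\delta)^d\le(1+\delta^{-2})^{2d}=e^{2H(\delta)}$ of them.

Now let $\beta\le d$, so that $b=\beta$. Fix $t$ with $K_{t+1}\neq\emptyset$, write $y=y_t$, and define
$$w:=\frac1{N(\bar n+1)}\sum_{s=1}^N\sum_{l=0}^{\bar n}\psi\big(y-\delta g^{(s)}_l(y)\big)-2\psi(y).$$
Then $\|w\|\le3$. By Lemma 2.1, $y$ maximizes $\langle u_t,\psi(\cdot)\rangle$ over the whole space, so
$$\langle w,u_t\rangle\le-\langle u_t,\psi(y)\rangle\le-\phi.$$

For $\|g\|\le1$, expanding the square gives
$$k(x,y-\delta g)\ge k(x,y)\exp\big(a\delta\langle g,y-x\rangle-a\delta^2/2\big).$$
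Keep only the best index $l$ for each $s$, and apply Jensen's inequality to the average over $s$. For $x\in K_{t+1}$ this yields
$$\langle w,\psi(x)\rangle\ge k(x,y)\Big(\frac{e^{a\delta\Gamma_y(x)-a\delta^2/2}}{\bar n+1}-2\Big)\ge k(x,y)\Big(\frac{e^{a\delta^2/2}}{\bar n+1}-2\Big)=0 .$$
Hence $\langle w,u_{t+1}\rangle\ge0$, and so $\|u_{t+1}-u_t\|\ge\phi/3$.

The point $u_t$ has least norm in a convex set containing $u_{t+1}$. Therefore
$$\|u_{t+1}\|^2\ge\|u_t\|^2+\|u_{t+1}-u_t\|^2\ge\|u_t\|^2+\phi^2/9.$$
All these norms are at most $1$, so there are at most $10/\phi^2$ iterations. Since $\bar n+1\le2^{b+1}$, we have $a\le5b/\delta^2$. By (1), $10/\phi^2\le10e^{10H(\delta)}\le e^{14H(\delta)}$. ∎

The theorem counts evaluations only. We make no claim about the arithmetic cost of step 1.

## 3. The limits of enumeration

We now build instances with many well-separated global minimizers, any one of which can be deepened without affecting the others.

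### 3.1. Folding

The first step produces $2^r$ wells of equal depth on a line from only $r$ terms.

**Lemma 3.1 (Folding).** Let $r\ge1$, $q=2^r$ and $\mu=(2/3)^r$. Divide $[-1,1]$ into $q$ equal intervals, and let $G_r$ be the set of their midpoints. There are functions $f_0,\dots,f_r$ on $[-1,1]$ such that:

1. $f_0$ is $\mu$-strongly convex and $\mu$-Lipschitz;
2. for $j\ge1$, $f_j$ is the minimum of two convex $\frac13(2/3)^{j-1}$-Lipschitz functions;
3. $\sum_{j=0}^rf_j(t)=\frac\mu2\operatorname{dist}(t,G_r)^2$.

*Proof.* Define functions of $t$ by
$$\tau_0=t,\quad c_0=0,\qquad\tau_j=2|\tau_{j-1}|-1,\quad c_j=4c_{j-1}+2|\tau_{j-1}|.$$
The function $\tau_j$ runs back and forth between $-1$ and $1$ in $2^j$ equal linear pieces of slope $\pm2^j$. In particular, $|\tau_r(t)|=q\operatorname{dist}(t,G_r)$. By induction, $c_j$ is $(4^j-2^j)$-Lipschitz.

Both functions $c_j\pm\tau_j$ are convex. This is clear for $j=0$. If it holds for $j-1$, then their average $c_{j-1}$ and their maximum $c_{j-1}+|\tau_{j-1}|$ are convex, and
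$$c_j-\tau_j=4c_{j-1}+1,\qquad c_j+\tau_j=4(c_{j-1}+|\tau_{j-1}|)-1.$$

For $j\ge1$, set
$$f_j:=2\cdot6^{-j}\min\{c_{j-1}-\tau_{j-1},\ c_{j-1}+\tau_{j-1}\}=6^{-(j-1)}c_{j-1}-6^{-j}c_j .$$
Property 2 holds because $c_{j-1}\pm\tau_{j-1}$ is $4^{j-1}$-Lipschitz. These functions telescope to $-6^{-r}c_r$, so property 3 holds with $f_0:=6^{-r}(c_r+\frac12\tau_r^2)$.

On each of the $q$ intervals, $c_r$ is affine and $f_0''=6^{-r}q^2=\mu$. At an interior breakpoint, the slope of $\frac12\tau_r^2$ drops by $2q$. The slope of $c_r$ rises there by at least $2q$, because $c_r\pm\tau_r$ are both convex. Hence $f_0$ is $\mu$-strongly convex. Its Lipschitz constant is at most $6^{-r}(4^r-2^r+2^r)=\mu$. ∎

### 3.2. Hard instances

Let $L:=\lfloor\beta/b\rfloor\ge1$.

**Proposition 3.2.** Let $B,r\ge1$ be integers such that
$$Bb\le d,\qquad r\le L\lfloor N/B\rfloor,\qquad100\cdot12^r\sqrt B\,\varepsilon\le1.$$
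Then $T(N,\bar n,d,\varepsilon)+1\ge\frac23\lceil2^{Bbr/8}\rceil$. If $Bb=1$, the right-hand side can be replaced by $\frac23\,2^r$. These bounds hold even for methods that know all the components in advance.

*Proof.* Let $D=Bb$ and $\mathcal X=[-D^{-1/2},D^{-1/2}]^D\times\{0\}^{d-D}$. Split $[D]$ into blocks $I_1,\dots,I_B$ of size $b$. Split the levels $[r]$ into $\lceil r/L\rceil$ batches of size at most $L$.

*Terms.* For each block $I$ and batch $A$, consider
$$x\mapsto\frac1{\sqrt{bD}}\sum_{i\in I}\sum_{j\in A}f_j(\sqrt D\,x_i).$$
This is the minimum of at most $2^{bL}\le\bar n$ convex functions. Each of them is $1$-Lipschitz, since $\sum_{j\ge1}\frac13(2/3)^{j-1}=1$.

There are $N_0=B\lceil r/L\rceil\le N$ such terms. Repeat each one $\lfloor N/N_0\rfloor$ times, and let the remaining terms be zero. Each of the $N_0$ terms then has total weight
$$\omega:=\frac{\lfloor N/N_0\rfloor}N\in\Big[\frac1{2Br},\frac1B\Big].$$

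*Reference instance.* Set
$$\bar h_0(x):=\frac\omega{\sqrt{bD}}\sum_{i=1}^Df_0(\sqrt D\,x_i),\qquad\lambda:=\omega\mu\sqrt B\le\frac23.$$
By Lemma 3.1, $\bar h_0$ is $\lambda$-strongly convex and $\lambda$-Lipschitz on $\mathcal X$. The resulting objective is
$$F_0(x)=\frac\lambda2\operatorname{dist}(x,\mathcal G)^2,\qquad\mathcal G:=D^{-1/2}G_r^D\times\{0\}^{d-D}.$$

*Perturbed instances.* Lemma 1.3 gives $V\subseteq\mathcal G$ with $|V|\ge q^{D/8}$ and pairwise Euclidean distances at least $\frac2{q\sqrt D}\sqrt{D/4}=1/q$. If $D=1$, take $V=\mathcal G$. The closed balls $U_v$ of radius $\alpha=1/(3q)$ around the points $v\in V$ are disjoint. Define
$$\chi_v(x):=\frac{\lambda\alpha^2}{10}\Big(1-\frac{\|x-v\|^2}{\alpha^2}\Big)_+^2,\qquad\bar h_v:=\bar h_0-\chi_v .$$
The function $\chi_v$ is continuously differentiable, with gradient norm at most $0.4\lambda\alpha$. Away from the boundary of $U_v$, its Hessian is at most $0.8\lambda I$. Hence $\bar h_v$ is strongly convex and $1$-Lipschitz on $\mathcal X$.

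The objective $F_v=F_0-\chi_v$ is nonnegative outside $U_v$. Using $2r\le2^r$, we get
$$-F_v(v)=\frac\lambda{90q^2}\ge\frac1{90\cdot2r\cdot6^r\sqrt B}\ge\frac1{90\cdot12^r\sqrt B}>\varepsilon .$$
Every $\varepsilon$-minimizer of $F_v$ therefore lies in $U_v$.

*Counting.* Fix the random choices of a method that makes at most $T$ calls, and run it on $F_0$. Consider the points returned by the oracle together with the output. There are at most $T+1$ of them.

Suppose that $U_v$ contains none of these points. Then $\bar h_v=\bar h_0$ near each of them. Each returned point is thus a local minimizer of the same subproblem posed with $\bar h_v$. By strong convexity, it is the unique global minimizer. The reported values and subgradients also agree. By induction the run on $F_v$ is identical, and it fails.

So the method succeeds for at most $T+1$ values of $v$. Averaging over its random choices gives $\frac23|V|\le T+1$. ∎

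### 3.3. Oracle complexity

**Theorem 3.3.** Under Assumption 1, for all $N,d\ge1$, $\bar n\ge2$ and $0<\varepsilon\le1/1200$,
$$\ln\big(1+T(N,\bar n,d,\varepsilon)\big)\asymp\min\{N\ln\bar n,\ H(\varepsilon)\}.$$
Moreover, for every $\varepsilon\in(0,1]$, a deterministic method finds an $\varepsilon$-minimizer with at most $\min\{\bar n^N,e^{56H(\varepsilon)}\}$ calls.

*Proof.* For the upper bound, enumeration takes $\bar n^N$ calls. Alternatively, apply Remark 1, run Algorithm 1 with $\delta=\varepsilon/2$, and return the best point of the list. This point is an $\varepsilon$-minimizer by (2), and $H(\varepsilon/2)\le4H(\varepsilon)$ by (1).

For the lower bound, take
$$B=\min\big\{N,\lfloor d/b\rfloor,\lfloor(1200\varepsilon)^{-2}\rfloor\big\},\qquad r=\min\Big\{L\lfloor N/B\rfloor,\ \Big\lfloor\log_{12}\frac1{100\varepsilon\sqrt B}\Big\rfloor\Big\}.$$
Both are at least $1$, and Proposition 3.2 applies. It gives $T\ge1$, and then $(T+1)^2\ge2^{Bbr/8}$. It remains to show that $Bbr\gtrsim\min\{N\beta,H(\varepsilon)\}$.

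If $r=L\lfloor N/B\rfloor$, then $Bbr\ge N\beta/4$. Otherwise $r$ equals the second entry of its minimum, and one of the following cases occurs.

- $B=\lfloor d/b\rfloor$. Then $d\le2Bb$ and $b/(d\varepsilon^2)\le1/(B\varepsilon^2)\le(100\cdot12^{r+1})^2$. Hence $H(\varepsilon)\lesssim Bbr$.
- $B=\lfloor(1200\varepsilon)^{-2}\rfloor$. Then $Bb\gtrsim b/\varepsilon^2\ge H(\varepsilon)$.
- $B=N<\lfloor d/b\rfloor$. Then $b<d$, so $b=\beta$ and $Bb=N\beta$. ∎

The formula simplifies at both ends of the range of dimensions.

| Dimension | Order of $\ln(1+T)$ |
|---|---|
| $d\le\beta/\varepsilon$ | $\min\{N\ln\bar n,\ d\ln(1/\varepsilon)\}$ |
| $d\ge\beta/\varepsilon^2$ | $\min\{N,\varepsilon^{-2}\}\ln\bar n$ |

**Corollary 3.4 (Enumeration on a line).** If $\bar n$ is a power of two, $n=\bar n^N$ and $\varepsilon\le n^{-4}/100$, then $\frac23n-1\le T(N,\bar n,1,\varepsilon)\le n$.

*Proof.* Here $b=1$ and $L=\beta$. Apply Proposition 3.2 with $B=1$ and $r=N\beta$, noting that $2^r=n$ and $12^r\le n^4$. ∎

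**Remark 2 (Scope of the lower bound).** When the components are known, a node relaxation of the big-M model of [16] minimizes $\bar h$ plus a known convex function of $x$. It is therefore one call. The lower bound thus applies to branch-and-bound on that model, provided that $\bar h$ is accessed only through node relaxations and evaluations, and both are counted.

For $d\ge\beta/\varepsilon^2$, the choice $r=1$ already gives the lower bound. In that case the components are affine and the main function is smooth.

**Remark 3 (Local problems).** The local test of [16, Corollary 2.4] solves an instance of (SMC) on a neighbourhood of a candidate. Enumeration solves it with a number of subproblems equal to the *degeneracy factor*, which can be $n$. Suppose that the neighbourhood is compact and convex with radius $R$, and that the data are $G$-Lipschitz. Theorem 3.3 solves this problem to tolerance $\delta\le GR$ with $\bar n^{O((GR/\delta)^2)}$ evaluations, whatever the degeneracy factor. This does not certify exact local optimality.

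## 4. The limits of perspective relaxations

The perspective model gives each function $\bar h+h^{(s)}$ its own copies of $x$. Its continuous relaxation can therefore do no better than replace each of these functions by its convex envelope on $\mathcal X$, denoted $\operatorname{conv}$. The standard hull formulation attains this envelope [2, 5].

To tighten the relaxation, let $m$ divide $N$ and let $\mathcal P$ be a partition of $[N]$ into groups of size $m$. Define
$$F_J:=\bar h+\frac1m\sum_{s\in J}h^{(s)},\qquad\operatorname{Rel}(\mathcal P):=\inf_{x\in\mathcal X}\frac mN\sum_{J\in\mathcal P}\operatorname{conv}F_J(x)\le F^*.$$
Each $F_J$ is a minimum of $\bar n^m$ convex functions. The case $m=1$ is the perspective relaxation, and $m=N$ is full enumeration. Set
$$\mathcal E(m):=\min\Big\{1,\ \Big(\frac bm\Big)^{1/3},\ \frac{(bd)^{1/4}}{\sqrt m}\Big\}.$$

**Theorem 4.1 (Gap of the best grouping).** There are absolute constants $c,C>0$ such that the following hold for all $m,d\ge1$ and $\bar n\ge2$.

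1. Every instance satisfying Assumption 1, with $m$ dividing $N$, has a partition with $F^*-\operatorname{Rel}(\mathcal P)\le C\,\mathcal E(m)$.
2. If $d\ge C\ln(2m)$, there is a polyhedral instance satisfying Assumption 1, with $m$ dividing $N$, on which every partition has $F^*-\operatorname{Rel}(\mathcal P)\ge c\,\mathcal E(m)$.

### 4.1. Random groups

The main step is to control the effect of dropping half of the terms. It is proved in Appendix B by applying Theorem 2.2 at all scales.

**Lemma 4.2 (Halving).** Consider an instance with $2m$ terms, with $\bar h=0$ and $h^{(s)}(0)=0$ for all $s$. Let $S$ contain one index from each pair $\{2i-1,2i\}$, chosen by independent fair coins. Then $\mathbb E\min_{\mathcal X}F_S\ge F^*-C\,\mathcal E(m)$.

*Proof of Theorem 4.1(1).* By Remark 1, assume $\bar h=0$. Adding a constant to a term does not change the gap, so assume also $h^{(s)}(0)=0$. Then $|h^{(s)}|\le1$ on $\mathcal X$ and the gap is at most $2$. We may thus suppose that $\mathcal E(m)<1$.

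Let $\nu_m=\mathbb E\min F_S$, where $S$ consists of $m$ independent uniform indices, counted with multiplicity. Applying Lemma 4.2 conditionally on a sample of size $2m$ gives $\nu_m\ge\nu_{2m}-C\mathcal E(m)$.

By the law of large numbers for the $N$ index frequencies, $\nu_{2^jm}\to F^*$ as $j\to\infty$. Also, $\mathcal E(2^jm)\le2^{-j/3}\mathcal E(m)$. Summing over $j$ gives $F^*-\nu_m\lesssim\mathcal E(m)$.

Now complete the set of values of $S$, uniformly at random, to a set $J$ of $m$ distinct indices. By symmetry, $J$ is uniformly distributed and $\mathbb E[F_S\mid J]=F_J$. Hence $\mathbb E\min F_J\ge\nu_m$. Since $\operatorname{conv}F_J\ge\min F_J$, a uniformly random partition satisfies $\mathbb E\operatorname{Rel}(\mathcal P)\ge\nu_m$. ∎

### 4.2. An instance on which every group fails

*Proof of Theorem 4.1(2).* Let $C_0\ge1$ be an absolute constant, fixed below, and suppose that $d\ge2C_0\ln(2m)$. Set
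$$B=\min\big\{\lfloor d/b\rfloor,\lceil2C_0(m/b)^{2/3}\rceil\big\},\qquad D=Bb,\qquad N=1024\,mBD,$$
$$p=\frac1{2\sqrt B},\qquad\gamma=\min\Big\{p,\sqrt{\frac{pD}{32m}}\Big\}.$$
Then $d\ge D\ge\min\{d/2,\,2C_0m^{2/3}\}\ge C_0\ln(2m)$. We also have
$$p\gtrsim\min\{1,(b/m)^{1/3}\},\qquad\frac{pD}m=\frac{b\sqrt B}{2m}\gtrsim\min\Big\{\frac{\sqrt{bd}}m,\Big(\frac bm\Big)^{2/3}\Big\}.$$
Hence $\gamma\gtrsim\mathcal E(m)$. Since $p\le\frac12$, we further have
$$\frac{\gamma^2}{p^2}\ge\frac1{16m},\qquad N\gamma^2\ge16D,\qquad\frac{2m\gamma^2}p\le\frac D{16}.\tag{3}$$

*Construction.* Take $W$ from Lemma 1.3, and let $\mathcal X$ be the convex hull of $W\cup-W$, embedded in $\mathbb R^d$. Split $[D]$ into $B$ blocks of size $b$. Assign a block $I_s$ to each $s\in[N]$, using all blocks equally often. Let $A_s\subseteq W$ contain each $v$ with probability $p$, independently over all pairs $(s,v)$. Define $\bar h=0$ and
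$$h^{(s)}(x):=\frac12\max_{v\in A_s}\Big(|\langle v,x\rangle|-\frac12\Big)_+-\frac1{2\sqrt b}\sum_{i\in I_s}|x_i|,$$
where an empty maximum is $0$. Each term is the minimum of $2^b\le\bar n$ convex polyhedral $1$-Lipschitz functions.

For $J\subseteq[N]$, let $p_v^J$ be the fraction of indices $s\in J$ with $v\in A_s$. We show that the following two properties hold together with positive probability:

- (a) $p_v^{[N]}\ge p-\gamma/4$ for all $v\in W$;
- (b) for every $J$ of size $m$, some $v\in W$ has $p^J_v\le p-\gamma/2$.

*Property (a).* By Hoeffding's inequality and (3), it fails with probability at most $2^De^{-N\gamma^2/8}\le(2/e^2)^D<\frac12$.

*Property (b).* Fix $J$ and $v$, and let $\pi$ be the probability that $p_v^J\le p-\gamma/2$. If the inclusion probability were $p-\gamma$, Markov's inequality would give this event probability at least $\gamma/(2p)$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of the two laws, gives
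$$\frac{\gamma^2}{4p^2}\le\pi\Big(1+\frac{\gamma^2}{p(1-p)}\Big)^m\le\pi e^{D/16}.$$
By (3) and Lemma 1.3, $\pi|W|\ge e^{D/16}/(128m)$. The events for different $v$ are independent, so (b) fails with probability at most
$$N^m\exp\big(-e^{D/16}/(128m)\big).$$
We have $N\le1024mD^2$ and $D\ge C_0\ln(2m)$. This probability is therefore below $\frac12$ if $C_0$ is large enough. Fix sets $A_s$ that satisfy (a) and (b).

*The optimal value.* Let $x\in\mathcal X$ and $t=\max_{v\in W}|\langle v,x\rangle|\in[0,1]$. Since $x$ is a convex combination of points $\pm v$, we have $\|x\|^2\le t$. Therefore
$$\frac1N\sum_s\frac1{\sqrt b}\sum_{i\in I_s}|x_i|=\frac{\|x\|_1}{B\sqrt b}\le2p\|x\|\le p(1+t).$$
Applying (a) to a vector $v$ that attains $t$ gives
$$2F(x)\ge(p-\gamma/4)\big(t-\tfrac12\big)_+-p(1+t).$$
The right-hand side is nonincreasing in $t$. Taking $t=1$ yields $F^*\ge\frac14(p-\gamma/4)-p$.

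*The relaxation.* Let $J$ be any group, and take $v$ from (b). Distinct elements of $W$ have inner product at most $\frac12$ in absolute value, so $F_J(v)=F_J(-v)=\frac14p_v^J-p$. Hence
$$\operatorname{conv}F_J(0)\le\tfrac14(p-\gamma/2)-p\le F^*-\gamma/16.$$
Evaluating the relaxation at $x=0$ gives $F^*-\operatorname{Rel}(\mathcal P)\ge\gamma/16\gtrsim\mathcal E(m)$ for every $\mathcal P$. ∎

**Remark 4.** The last display holds for every set of $m$ terms. Averaging the envelopes of overlapping groups of size $m$ therefore leaves the same gap.

## 5. Conclusion

For normalized Lipschitz instances of (SMC) and $\varepsilon\le1/1200$, we determined the logarithm of the number of convex subproblems needed for global $\varepsilon$-optimality, up to an absolute factor. For $d\ge C\ln(2m)$, we also determined the order of the worst-case gap of the best grouped perspective relaxation.

The two results separate search from relaxation. For large $N$ and $d$, the oracle complexity is $\exp(\Theta(\varepsilon^{-2}\ln\bar n))$. A grouping that guarantees gap $\varepsilon$ needs groups with $\bar n^m=\exp(\Theta(\varepsilon^{-3}\ln^2\bar n))$ selections each.

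The sharp constant in the exponent of Theorem 3.3 remains open. So does the gap of the best grouping when $d$ is smaller than a multiple of $\ln m$.

## Appendix A. Codes

*Proof of Lemma 1.3.* Hoeffding's inequality gives $\sum_{i\le D/4}\binom Di\le2^De^{-D/8}$. We choose words greedily.

In part 1, each chosen word excludes at most $(q-1)^{D/4}2^De^{-D/8}$ words. Since $q-1\le q^2/4$, we obtain at least $(q/2)^{D/2}e^{D/8}\ge q^{D/8}$ words.

In part 2, each chosen $v$ excludes the vectors at Hamming distance less than $D/4$ from $v$ or $-v$. They form a fraction at most $2e^{-D/8}$ of the cube. ∎

## Appendix B. Halving

*Proof of Lemma 4.2.* Let $\varepsilon=\mathcal E(m)$. The claim is trivial if $\varepsilon=1$, since $|h^{(s)}|\le1$. Otherwise, the definition of $\mathcal E$ and (1) give
$$\min\{b/\varepsilon,\sqrt{bd}\}\le m\varepsilon^2,\qquad H(\varepsilon)\le m\varepsilon.\tag{4}$$

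*Increments.* Define
$$\Delta(x)=F(x)-F^*,\qquad Z(x)=F_S(x)-F(x),\qquad\rho(x,x')=\frac1{2m}\sum_{s=1}^{2m}|h^{(s)}(x)-h^{(s)}(x')|.$$
With independent uniform signs $\xi_i$, we can write
$$Z(x)=\frac1{2m}\sum_{i=1}^m\xi_i\big(h^{(2i)}(x)-h^{(2i-1)}(x)\big).$$
Thus $Z(x')-Z(x)=\sum_i\xi_iz_i$, where $|z_i|\le2/m$ and $\sum_i|z_i|\le\rho(x,x')$. It follows that $\sum_iz_i^2\le2\rho(x,x')/m$. Since $\cosh z\le e^{z^2/2}$, for every $\theta>0$,
$$\mathbb E\exp\big(\theta m[Z(x')-Z(x)-\theta\rho(x,x')]\big)\le1.$$
By Jensen's inequality, every fixed finite set $\mathcal U$ of pairs satisfies
$$\mathbb E\max_{(x,x')\in\mathcal U}\big[Z(x')-Z(x)-\theta\rho(x,x')\big]\le\frac{\ln|\mathcal U|}{\theta m}.\tag{5}$$

*Lists.* Let $\delta_j=2^j\varepsilon$, and let $\ell$ be the first index with $\delta_\ell\ge1$. For $j<\ell$, let $\mathcal Y_j$ be the list of Theorem 2.2 at accuracy $\delta_j$, built from all $2m$ terms. Let $\mathcal Y_\ell=\{0\}$, and note that $\operatorname{ex}(0,x)\le1\le\delta_\ell$ for all $x$. These lists do not depend on $S$.

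For $0\le j<\ell$, set
$$\theta_j=\frac14\sqrt{\frac{H(\delta_j)}{m\delta_j}}.$$
By (4), $\theta_j\le\frac142^{-j/2}$, so $\sum_j\theta_j\le1$. Let $M_j$ be the maximum in (5) for $\mathcal U=\mathcal Y_j\times\mathcal Y_{j+1}$ and $\theta=\theta_j$. Then $\mathbb EM_j\le28H(\delta_j)/(\theta_jm)$.

*Chain.* Let $x$ minimize $F_S$. Choose $y_j\in\mathcal Y_j$ successively so that
$$\operatorname{ex}(y_0,x)\le\delta_0,\qquad\operatorname{ex}(y_{j+1},y_j)\le\delta_{j+1}.$$
Since $S$ contains half of the terms, $F_S(y_0)\le F_S(x)+2\varepsilon$. By (2),
$$\Delta(y_j)\le\Delta(y_0)+\delta_1+\dots+\delta_j\le\Delta(y_0)+2\delta_j.$$
The identity $|z|=2z_+-z$ and the inequality $F(y_{j+1})\ge F^*$ now turn the one-sided bound on the excess into a two-sided bound:
$$\rho(y_j,y_{j+1})=2\operatorname{ex}(y_{j+1},y_j)+F(y_j)-F(y_{j+1})\le6\delta_j+\Delta(y_0).$$
Since $Z(y_\ell)=Z(0)=0$,
$$-Z(y_0)=\sum_{j<\ell}\big(Z(y_{j+1})-Z(y_j)\big)\le\Delta(y_0)+\sum_{j<\ell}(M_j+6\theta_j\delta_j).$$
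We have $F^*-F_S(y_0)=-Z(y_0)-\Delta(y_0)$, so the term $\Delta(y_0)$ cancels. Taking expectations,
$$F^*-\mathbb E\min F_S\le2\varepsilon+\frac{114}{\sqrt m}\sum_{j<\ell}\sqrt{\delta_jH(\delta_j)}.\tag{6}$$

*Summation.* We bound the sum in (6) in two ways. First, $\delta H(\delta)\le b/\delta$, so the sum is at most $C\sqrt{b/\varepsilon}$.

Second, put $t=\delta\sqrt{d/b}$. Using $\ln(1+z)\le\min\{z,4z^{1/4}\}$, we get
$$\delta H(\delta)=\sqrt{bd}\;t\ln(1+t^{-2})\le\sqrt{bd}\,\min\{1/t,4\sqrt t\}.$$
Successive values of $t$ double, so the ranges $t\le1$ and $t>1$ each contribute a convergent geometric series. The sum is therefore also at most $C(bd)^{1/4}$.

By (4), the smaller of these two bounds is at most $C\varepsilon\sqrt m$. Substituting it into (6) proves the lemma. ∎
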